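# ON THE NUMBER OF EXTREME POINTS OF AN INTEGER PROGRAM WITH REAL COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a real matrix $A$ with $n$ columns and rank $n$, the convex hull of the integer solutions of $Ax\ge b$ is shown to have $O((\log R)^{\delta})$ extreme points of norm at most $R$, uniformly in $b$. Here $n-\delta$ is the least number of blocks in the finest rational splitting of a flag defined by the rows. For almost every member of any family of matrices given by polynomials with rational coefficients, this exponent is exact for the worst right-hand side. If the recession cone is full-dimensional and is nondegenerate along its irrational extreme rays, then its flags of faces give the exact exponent for almost every member and almost every fixed $b$. When only one row is irrational, and its entries span a space of dimension $r$ over the rationals, $\delta=r-1$ whatever the number of variables.

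AMS Subject Classification - 90C10, 52B20, 11J83

Key Words - Integer programming, Convex hull, Extreme points, Rational independence

## 1. Introduction

The convex hull of the feasible set of an integer program with rational data has finitely many extreme points [9]. Meyer and Wage [10] showed that rationality is unnecessary for equations in non-negative variables, because a real equation can be split into several rational ones. They also observed that a single irrational inequality can produce infinitely many extreme points. (For general polyhedrality criteria see [5].) This paper asks how fast these points accumulate, and how the rate depends on the rational relations that the splitting of [10] detects. Let

$$S\equiv\{x\mid Ax\ge b,\ x\text{ integer}\},\tag{1}$$

where $A$ is a real $m\times n$ matrix of rank $n$ without zero rows, and any sign constraints are counted among the rows. Let $N_b(R)$ be the number of extreme points of conv $S$ of maximum norm at most $R$.

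Two extreme cases are known, and are surveyed in [11]. For rational $A$, the count is bounded independently of $b$ and $R$. For arbitrary $A$ it is $O((\log R)^{n-1})$, by the work of Shevchenko, Hayes and Larman [7], Cook, Hartmann, Kannan and McDiarmid [4], and Chirkov. Veselov, and Bárány, Howe and Lovász [1], showed that the exponent $n-1$ is attained by rational data of growing size. I know of no earlier result that determines the exponent from the relations among real coefficients.

We define an integer $\delta(A)$ between $0$ and $n-1$ by linear algebra, and prove that $N_b(R)=O((\log R)^{\delta(A)})$ for every $A$, uniformly in $b$. For almost every member of any polynomial family defined over the rationals, we prove that

$$\lim_{R\to\infty}\frac{\log\max_b N_b(R)}{\log\log R}=\delta(A).$$

Under a regularity condition on the recession cone, there is a similar formula for almost every fixed $b$. The value $\delta(A)=0$ occurs exactly when the rows are rational up to scaling. If only one row is irrational, then $\delta(A)+1$ is the number of rational equations into which the procedure of [10] splits that row.

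The upper bound refines the reflection and dyadic counting arguments of [4], [7]. The lower bound uses the Harder–Narasimhan filtration of Faltings and Wüstholz [6] and the non-divergence estimate of Kleinbock and Margulis [8]. These two tools were combined by Breuillard and de Saxcé [3] to study a single diagonal flow. The main new step is Theorem 3, which computes the dimension of the set of all semistable directions and shows that it matches the upper bound.

## 2. A Rational Splitting

In this section the exponent is defined, the upper bound is proved, and the exponent is evaluated in several cases. Norms are maximum norms, and $\gamma$ denotes various positive constants.

A *flag* $F$ is a chain of subspaces $F_0\subset F_1\subset\dots\subset F_n=\mathbb R^n$ with $\dim F_k=k$. Independent row vectors $\ell_1,\dots,\ell_n$ define the flag $F_k=\{y\mid \ell_{k+1}y=\dots=\ell_ny=0\}$. For $\rho_1\ge\dots\ge\rho_n\ge0$ they also define the box

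$$Q(\rho)\equiv\{y\mid |\ell_ky|\le\rho_k,\ k=1,\dots,n\}.$$

If $\ell'_1,\dots,\ell'_n$ define the same flag, then $\ell'_k$ is a combination of $\ell_k,\dots,\ell_n$, and conversely. The corresponding boxes therefore satisfy

$$\gamma^{-1}Q(\rho)\subseteq Q'(\rho)\subseteq\gamma Q(\rho),\quad\text{with }\gamma\text{ independent of }\rho.\tag{2}$$

A subspace is *rational* if it is spanned by rational vectors. Let $\mathbb R^n=V_1\oplus\dots\oplus V_c$, with the $V_j$ nonzero and rational. A subspace is *compatible* with this decomposition if it is the sum of its intersections with the $V_j$. This means that it is invariant under the projections onto the summands, so sums and intersections of compatible subspaces are compatible. The decomposition is a *splitting* of $F$ if every $F_k$ is compatible with it. Let $c(F)$ be the largest number of summands in a splitting.

The *jump set* of a subspace $W$ is

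$$I(W)\equiv\{k\mid W\cap F_k\ne W\cap F_{k-1}\}.$$

It has $\dim W$ elements and grows with $W$. Nonzero rational subspaces $V_1,\dots,V_c$ form a splitting if and only if their jump sets partition $\{1,\dots,n\}$. Indeed, for a splitting, $\sum_j\dim(V_j\cap F_k)=k$ for all $k$. Conversely, given the partition, choose $u_k\in V_j\cap F_k$, $u_k\notin F_{k-1}$, for $k\in I(V_j)$. Then $u_1,\dots,u_k$ span $F_k$, and each $V_j$ is spanned by some of the $u_k$.

An *ordered basis* is a sequence $\ell_1,\dots,\ell_n$ of independent rows of $A$. Its *basic solution* is the point at which their inequalities are tight. Let $K\equiv\{y\mid Ay\ge0\}$. If $K$ has interior points, a *face flag* consists of the linear spans of a maximal chain of faces of $K$. Define

$$\delta(A)\equiv n-\min\{c(F)\mid F\text{ is the flag of an ordered basis}\},$$

$$\delta(K)\equiv n-\min\{c(F)\mid F\text{ is a face flag}\}.$$

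The following lemma shows, among other things, that $\delta(K)\le\delta(A)$.

**Lemma 1:** If $K$ has interior points, then for every $b$, every face flag is the flag of an ordered basis whose basic solution $p$ satisfies $Ap\ge b$.

**Proof:** We construct translates $X_k$ of $F_k$ on which every inequality whose row vanishes on $F_k$ is satisfied, starting from $X_n=\mathbb R^n$. Some rows vanish on $F_{k-1}$ but not on $F_k$, and on $F_k$ these rows are positive multiples of one another. Hence on $X_k$ one of their inequalities implies the others. Call its row $\ell_k$, and let $X_{k-1}$ be the part of $X_k$ where it is tight. Then $X_0=\{p\}$. ∎

**Lemma 2:** Let $f$ be a real affine function, and let $X$ be a set of integer points in a cube of side $2R$, $R\ge2$. The values $|f(x)|$, $x\in X$, meet $O(\log R)$ of the intervals $[2^j,2^{j+1})$. The constant depends only on $n$.

**Proof:** List $X$ in order of increasing $|f|$, and retain each point that is not in the affine hull of its predecessors. At most $n+1$ points $x^0,x^1,\dots$ are retained. Given $x\in X$, let $x^i$ be the last retained point that does not come after $x$. By Cramer's rule, $x$ is an affine combination of $x^0,\dots,x^i$ with coefficients $O(R^n)$. Thus $|f(x^i)|\le|f(x)|\le\gamma R^n|f(x^i)|$. ∎

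Fix $\ell_1,\dots,\ell_n$, with flag $F$, and a number $\kappa\ge1$. Call an integer point $v$ *isolated relative to* $p$ if, for some $\rho_1\ge\dots\ge\rho_n\ge0$, we have $v-p\in Q(\rho)$ while $\kappa^{-1}Q(\rho)$ contains no nonzero integer point.

**Lemma 3 (Counting Lemma):** For $R\ge2$, the number of isolated points of norm at most $R$ is $O((\log R)^{n-c(F)})$, uniformly in $p$.

**Proof:** Take a splitting with $c(F)$ summands and a basis $u_k$ as above. By (2), after enlarging $\kappa$, we may suppose that the $\ell_k$ are dual to the $u_k$. Put $I_j=I(V_j)$ and $\Lambda_j=V_j\cap\mathbb Z^n$. The sum of the $\Lambda_j$ has finite index in $\mathbb Z^n$. It suffices to treat one coset, which after a translation is the sum itself.

Write $v=\sum v_j$ and $p=\sum p_j$ according to the splitting, and put $t_k(v_j)=|\ell_k(v_j-p_j)|$ for $k\in I_j$. Then $\|v_j\|=O(R)$. If $v$ is isolated, no nonzero $y\in\Lambda_j$ satisfies $|\ell_ky|\le t_k(v_j)/\kappa$ for all $k\in I_j$.

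To count the $v_j$ with this property, fix $k_0\in I_j$. Classify the $v_j$ by recording, for every other $k\in I_j$, whether $t_k$ is zero and otherwise which dyadic interval contains it. By Lemma 2 there are $O((\log R)^{|I_j|-1})$ classes. If $w$ maximizes $t_{k_0}$ in its class, then the class lies in the box

$$\{y\in V_j\mid |\ell_k(y-p_j)|\le2t_k(w),\ k\in I_j\}.$$

This box is covered by at most $\lceil4\kappa\rceil^n$ boxes of widths $t_k(w)/\kappa$, each containing at most one point of $\Lambda_j$. So the classes have bounded size. Multiplying over $j$ gives the exponent $\sum_j(|I_j|-1)=n-c(F)$. ∎

Call $A$ *regular* if $K$ has interior points and exactly $n-1$ rows vanish on each extreme ray of $K$ that contains no nonzero integer vector. Every square $A$ is regular.

**Theorem 1:**

(a) There is a constant $\gamma=\gamma(A)$ such that $N_b(R)\le\gamma(\log R)^{\delta(A)}$ for all $b$ and all $R\ge2$.

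(b) If $A$ is regular, then $N_b(R)=O((\log R)^{\delta(K)})$ for each fixed $b$.

**Proof:** Let $v$ be an extreme point, with slacks $s_i=a_iv-b_i$, where $a_i$ is the $i$th row. No nonzero integer $y$ satisfies

$$|a_iy|\le s_i\quad(i=1,\dots,m),\tag{3}$$

since otherwise $v\pm y\in S$.

(a) List the rows in order of increasing slack, and retain each row that is independent of its predecessors. Name the retained rows $\ell_n,\ell_{n-1},\dots,\ell_1$, in that order. Let $\rho_k$ be their slacks and $p$ their basic solution, so that $v-p\in Q(\rho)$. Every $a_i$ is a combination of retained rows of slack at most $s_i$. Hence every $y\in\kappa^{-1}Q(\rho)$ satisfies (3), for some $\kappa$ depending only on $A$, and $v$ is isolated relative to $p$. Apply Lemma 3 to each of the finitely many ordered bases.

(b) We claim that there is an $\eta>0$ with the following property. For every extreme point with $\|v\|\ge1/\eta$, there is an irrational extreme ray of $K$ such that $s_i\ge\eta\|v\|$ for all rows not vanishing on that ray.

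Otherwise, take counterexamples $v^\nu$ for $\eta=1/\nu$, and pass to a subsequence with $v^\nu/\|v^\nu\|\to z\in K$. Let $u$ generate an extreme ray of the smallest face containing $z$. If $a_iu\ne0$, then $a_iz>0$, so $s_i\ge\frac12(a_iz)\|v^\nu\|$ for large $\nu$. By (3), no nonzero multiple of $u$ is an integer vector. This contradicts the choice of the $v^\nu$.

Given such a $v$, let $\ell_2,\dots,\ell_n$ be the rows vanishing on its ray, in order of decreasing slack, and let $\ell_1$ be any other row. These define a face flag, because near the ray $K$ is described by the $n-1$ independent inequalities $\ell_ky\ge0$, $k\ge2$. Let $\rho_2,\dots,\rho_n$ be their slacks, and put $\rho_1=\max_is_i=O(\|v\|)$. For a large $\kappa$ independent of $v$, every $y\in\kappa^{-1}Q(\rho)$ again satisfies (3). Lemma 3 completes the proof. ∎

Let $r(a)$ denote the dimension, over the rationals, of the span of the entries of a row $a$.

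**Theorem 2:** For every row $a$ of $A$, $\delta(A)\ge r(a)-1$. If $K$ has interior points and $a$ defines a facet of $K$, then $\delta(K)\ge r(a)-1$. If all the other rows are rational, then $\delta(A)=r(a)-1$.

**Proof:** Put $r=r(a)$. The rational vectors in $\ker a$ span a subspace $Z$ of dimension $n-r$. If $F_{n-1}=\ker a$, then all summands but one of any splitting lie in $\ker a$, and hence in $Z$. Thus $c(F)\le n-r+1$, which gives both inequalities.

Now suppose that the other rows are rational. Each member of the flag of an ordered basis is then $G$ or $G\cap\ker a$, where $G$ runs through a chain of rational subspaces. Choose a rational basis of $\mathbb R^n$ such that $Z$ and each $G$ are spanned by basis vectors. Take as summands the $n-r$ basis lines in $Z$ and the span of the other $r$ basis vectors. Each $G$ and $\ker a$ are compatible with this decomposition, so $c(F)\ge n-r+1$. ∎

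In particular, $\delta(A)=0$ exactly when every row is a multiple of a rational row. By Theorem 1 of [10], real equations may be replaced by rational ones. Hence adding one real inequality $ax\le\beta$ to any set of the kind studied in [10] leaves $O((\log R)^{r(a)-1})$ extreme points of norm at most $R$.

**Example 1:** A rational constraint can raise the exponent. Let $1,\theta_1,\theta_2,\theta_1\theta_2$ be rationally independent, and take the four rows

$$\ell_1=x_4,\qquad \ell_2=x_2-x_4,\qquad \ell_3=\theta_2x_4-x_3,\qquad \ell_4=\theta_1x_2-x_1 .$$

With $x_2$ in place of $\ell_2$, the system is a product of two planar systems and the exponent is $2$. As written, the exponent is $3$.

To see this, let $\pi$ be the projection onto a summand of a splitting. It is a rational matrix, and $\ell_4\pi=\mu\ell_4$ and $\ell_3\pi=\mu'\ell_3+\nu\ell_4$ with $\mu,\mu'\in\{0,1\}$. Both $\nu$ and $\nu\theta_1$ lie in $\mathbb Q+\mathbb Q\theta_2$, so $\nu=0$. Hence $\pi=\operatorname{diag}(\mu,\mu,\mu',\mu')$. Since $\pi$ preserves the line $F_1$ through $(\theta_1,1,\theta_2,1)$, we have $\mu=\mu'$. Thus $c(F)=1$.

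**Example 2:** Let the system consist of $x\ge0$ and further rows whose nonzero entries are algebraically independent. Join two variables if they occur in a common row, and let $g$ be the number of components of the resulting graph. Then $\delta(A)=n-g$.

The components split the flag of every ordered basis, so $\delta(A)\le n-g$. For the converse, choose a root variable in each component. Select rows $a^1,a^2,\dots$ until all variables that are not isolated have occurred, in such a way that $a^i$ contains both

- an old variable $o(i)$, meaning a root or a variable of an earlier row, and
- a variable $j(i)$ that is not old.

These rows are independent. Complete $\ell_n=a^1$, $\ell_{n-1}=a^2,\dots$ to an ordered basis. For a projection $\pi$ as in Example 1, we have $a^i\pi-\mu_ia^i\in\operatorname{span}(a^1,\dots,a^{i-1})$ with $\mu_i\in\{0,1\}$. This relation survives any specialization of the entries that keeps $a^1,\dots,a^{i-1}$ independent.

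Specialize these rows to distinct unit vectors from their supports, and $a^i$ to any unit vector $e$ from its support. Then $e\pi-\mu_ie$ is supported on the variables chosen for the first $i-1$ rows. One possible choice is $j(1),\dots,j(i-1)$. Any given $j(l)$ can be avoided: give row $l$ the variable $o(l)$, and repeat this with the earlier row, if any, that is displaced. Therefore $e\pi=\mu_ie$. So $\pi$ acts as a scalar on the coordinates of each component with more than one variable. The remaining components contribute one dimension each, so there are at most $g$ summands.

## 3. Structural Properties of Flags

A box that is to yield an extreme point should have volume about one and should contain no short integer vector. This section finds the number of free parameters in the shape of such a box.

A *weight* is a vector $\sigma$ with $\sigma_1\ge\dots\ge\sigma_n$. Write $\sigma(I)=\sum_{k\in I}\sigma_k$. Given a flag $F$, put

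$$\deg W\equiv\sigma(I(W))=\sigma_n\dim W+\sum_{k<n}(\sigma_k-\sigma_{k+1})\dim(W\cap F_k),$$

$$\Sigma(F)\equiv\{\text{weights }\sigma\mid \deg\mathbb R^n=0,\ \deg W\le0\text{ for all rational }W\}.$$

There are finitely many jump sets, so $\Sigma(F)$ is a rational polyhedral cone. The second expression for the degree shows that

$$\deg W+\deg W'\le\deg(W+W')+\deg(W\cap W').\tag{4}$$

It is a standard consequence of (4) ([6]; see [3, §1.3]) that there is a chain of rational subspaces $\{0\}=W_0\subset\dots\subset W_h=\mathbb R^n$, the *Harder–Narasimhan chain*, whose *blocks* $I_j=I(W_j)\setminus I(W_{j-1})$ and *means* $\lambda_j=\sigma(I_j)/|I_j|$ satisfy

(i) $\lambda_1>\dots>\lambda_h$;

(ii) $\deg W-\deg W_{j-1}\le\lambda_j(\dim W-\dim W_{j-1})$ for all rational $W$ with $W_{j-1}\subseteq W\subseteq W_j$.

Apply (4) to $W\cap W_j$ and $W_{j-1}$, and sum over $j$. This shows that (ii) alone implies

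$$\deg W\le\sum_j\lambda_j\,[\dim(W\cap W_j)-\dim(W\cap W_{j-1})]\tag{5}$$

for every rational $W$. By (i) and (5), $W_j$ is the only rational subspace of its dimension with the largest degree. Properties (i) and (ii) determine the chain.

**Theorem 3:** If $K$ has interior points, then the maximum of $\dim\Sigma(F)$ over the face flags is $\delta(K)$.

**Proof:** For a splitting of $F$ and $\sigma\in\Sigma(F)$, the degrees of the summands are non-positive and add up to zero, so they all vanish. Hence $\dim\Sigma(F)\le n-c(F)\le\delta(K)$.

For the converse, put $c=n-\delta(K)$. Call a weight *independent* if its coordinates are rationally independent. Among all pairs consisting of a face flag $F$ with $c(F)=c$ and an independent weight $\sigma$, choose one whose chain has the least length $h$. Put $\tau_k=\sigma_k-\lambda_j$ for $k\in I_j$. Independence gives two facts:

(A) $\tau(I)=0$ only if $I$ is a union of blocks.

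(B) $\tau_k=\tau_l$ with $k\ne l$ only if $\{k\}$ and $\{l\}$ are both blocks.

*Step 1: The pair may be chosen so that $\tau_1\ge\dots\ge\tau_n$.*

Put $\sigma'_k=\tau_k+t\lambda_j$ for $k\in I_j$. Here $t\in(0,1)$ is rational, and so small that $\tau_k>\tau_l$ implies $\sigma'_k>\sigma'_l$. The coordinates of $\sigma'$ are rationally independent, since $\sigma\mapsto\sigma'$ is given by an invertible rational matrix. For $k\in I_j$ and $l\in I_{j'}$,

$$\sigma'_k-\sigma'_l=\sigma_k-\sigma_l-(1-t)(\lambda_j-\lambda_{j'}).$$

So if $k<l$ and $\sigma'_k<\sigma'_l$, then $j<j'$. We may therefore sort $\sigma'$ into decreasing order by transpositions of adjacent positions $q,q+1$, where each time position $q$ holds an index from some block $I_j$ and position $q+1$ holds one from a later block.

With each transposition we change the flag, in such a way that the jump set of every $W$ lying between consecutive members of the chain undergoes the same transposition. Before the change, $q\in I(W_j)$ and $q+1\notin I(W_j)$, so

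$$F_q=F_{q-1}+(W_j\cap F_{q+1}).\tag{6}$$

Exactly two faces of $K$ lie strictly between the faces spanning $F_{q-1}$ and $F_{q+1}$. Replace $F_q$ by the span of the other one.

Each $W$ under consideration contains $W_j$ or is contained in it. By (6), the image of $W\cap F_{q+1}$ in the plane $F_{q+1}/F_{q-1}$ is therefore zero, the whole plane, or the old line $F_q/F_{q-1}$. In the first two cases $I(W)$ contains neither or both of $q,q+1$, before and after the change. In the third case the jump $q$ becomes $q+1$. This is the required behavior.

Let $F'$ be the final face flag. For $F'$ and the sorted weight $\sigma'$, the same subspaces $W_j$ satisfy (i) and (ii), with means $t\lambda_j$. They thus form the chain of the new pair.

Now take any splitting of $F'$. The map that multiplies the $i$th summand by $i$ preserves $F'$, and hence permutes the rational subspaces of each dimension and degree. It therefore fixes each $W_j$, so each $W_j$ is compatible with the splitting. Applying (6) to the changes in reverse order, we find that the same decomposition splits $F$. Hence $c(F')\le c(F)$, and so $c(F')=c$. The new pair is again a minimizing pair, and its vector $\tau$ is sorted.

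*Step 2: $\dim\Sigma(F)\ge n-h$.*

Now $\tau$ is a weight for which (ii) holds with all means zero. By (5), $\tau\in\Sigma(F)$. Let $\tau'$ be close to $\tau$, with $\tau'(I_j)=0$ for all $j$. By (B), $\tau'$ is a weight. For rational $W$, either $\tau(I(W))<0$, and then $\tau'(I(W))<0$, or else $I(W)$ is a union of blocks by (A), and then $\tau'(I(W))=0$. Thus $\tau'\in\Sigma(F)$.

*Step 3: $h\le c$.*

Take any ordering of the blocks in which the one-element blocks keep their numerical order. Choose small numbers $\varepsilon_j$, decreasing along this ordering, that are rationally independent modulo the rational span of the $\tau_k$. Then $\sigma^*_k=\tau_k+\varepsilon_j$ $(k\in I_j)$ is an independent weight, by (B).

Let $W^*$ be a nonzero member of its chain. By (i), the mean of $\sigma^*$ over $I(W^*)$ is at least its mean over all indices. Hence $\tau(I(W^*))\ge-2n\max_j|\varepsilon_j|$. Since $\tau(I(W))$ takes finitely many values on rational subspaces, all non-positive, it follows that $\tau(I(W^*))=0$. So $I(W^*)$ is a union of blocks.

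By the minimality of $h$, the new chain must add the blocks one at a time. Its means are then the $\varepsilon_j$, so by (i) it adds them in the chosen order.

Placing a block with more than one element first, we see that it is the jump set of a rational subspace. Placing the one-element blocks $\{k_1\},\dots,\{k_s\}$ first, with $k_1<\dots<k_s$, we obtain rational subspaces $\{0\}=Y_0\subset Y_1\subset\dots\subset Y_s$ with $I(Y_i)=\{k_1,\dots,k_i\}$. Here $Y_i\subseteq F_{k_i}$ and $Y_i\cap F_{k_i-1}=Y_{i-1}$. Any rational line in $Y_i$ but not in $Y_{i-1}$ therefore has jump set $\{k_i\}$.

Thus every block is the jump set of a rational subspace. These subspaces form a splitting, and $h\le c$. With Step 2, this gives $\dim\Sigma(F)\ge n-c$. ∎

## 4. A Matching Lower Bound

In this section the entries of $A=A(\theta)$ are polynomials in $\theta\in\mathbb R^d$ with rational coefficients. For example, the matrices whose entries satisfy any prescribed rational linear relations form such a family. Call $\theta$ *generic* if its coordinates are algebraically independent, as is the case for almost all $\theta$. We assume that $A(\theta)$ has rank $n$ and no zero row for generic $\theta$.

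A rational polynomial that vanishes at a generic point vanishes identically. Hence the ordered bases, and the jump sets of rational subspaces in their flags, are the same for all generic $\theta$. So are $c(F)$, $\Sigma(F)$ and $\delta(A)$.

We use Theorem 5.2 of Kleinbock and Margulis [8], which applies to polynomials by [2, Lemma 3.2].

**Lemma 4 (Non-divergence):** Let $\Omega\subset\mathbb R^d$ be a ball, and let $\tilde\Omega$ be the concentric ball with $3^n$ times its radius. Given a degree bound and $\eta>0$, there are $\gamma,\alpha>0$ with the following property. Let $H(\theta)$ be an $n\times n$ matrix of real polynomials within the degree bound, invertible on $\tilde\Omega$, such that

$$\sup_{\theta\in\Omega}\|H(\theta)w_1\wedge\dots\wedge H(\theta)w_j\|\ge\eta$$

for all linearly independent integer vectors $w_1,\dots,w_j$. Then, for every $\varepsilon>0$, the set of $\theta\in\Omega$ for which $\|H(\theta)y\|\le\varepsilon$ has a nonzero integer solution has measure at most $\gamma\varepsilon^\alpha$.

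**Theorem 4:** For almost every $\theta$ the following hold.

(a) If $K$ has interior points, then for almost every $b$, with $\delta=\delta(K)$,

$$\limsup_{R\to\infty}\frac{N_b(R)}{(\log R)^\delta}>0,\qquad \liminf_{R\to\infty}N_b(R)\left(\frac{\log\log\log R}{\log R}\right)^{\delta}>0.\tag{7}$$

(b) With no assumption on $K$, (7) holds for $\max_bN_b(R)$ with $\delta=\delta(A)$.

**Proof:** Fix an ordered basis, with matrix $L(\theta)$, right-hand side $\beta$, and slacks $s_k(x)=\ell_kx-\beta_k$. Let $\Sigma$ be the cone of its flag for generic $\theta$. For $0<\varepsilon<1$, say that $\sigma\in\Sigma$ is $\varepsilon$-*good* for $(\theta,\beta)$ if both of the following hold.

(G1) No nonzero integer $y$ satisfies $|\ell_ky|\le\varepsilon2^{\sigma_k}$ for all $k$.

(G2) Every integer $x$ with $0\le s_k(x)\le\varepsilon^{-n}2^{\sigma_k}$ for all $k$ has $s_k(x)>\varepsilon^{n^2}2^{\sigma_k}$ for all $k$.

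*Step 1: Most weights are good.*

Let $\theta$ range over a ball $\Omega$ such that $L$ is invertible on $\tilde\Omega$, and let $\beta$ range over a ball $\Omega'$. Put $H=\operatorname{diag}(2^{-\sigma_k})L$. Let $w_1,\dots,w_j$ be independent integer vectors, with span $W$. The coordinate of $Hw_1\wedge\dots\wedge Hw_j$ indexed by $I(W)$ is

$$2^{-\deg W}\det(\ell_kw_i)_{k\in I(W),\,i\le j}.$$

The first factor is at least $1$. The determinant is nonzero for generic $\theta$, because its matrix becomes triangular with nonzero diagonal in a basis of $W$ adapted to the flag. It is a polynomial of bounded degree whose coefficients have a fixed common denominator. Its supremum on $\Omega$ is therefore bounded below, independently of $\sigma$ and of the $w_i$. By Lemma 4, (G1) fails on a set of measure at most $\gamma\varepsilon^\alpha$. We may take $\alpha\le1$.

Since $\sum\sigma_k=0$, the slack vectors excluded by (G2) form a set $E$ of volume at most $n\varepsilon^{n^2-n(n-1)}=n\varepsilon^n$. For each $\theta\in\Omega$, the set of $\beta\in\Omega'$ for which (G2) fails has measure at most

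$$\int_E\#\{x\in\mathbb Z^n\mid Lx\in s+\Omega'\}\,ds\le\gamma\varepsilon^n .$$

Say that $(\theta,\beta)$ *passes at* $(T,\varepsilon)$ if at least half of the integer points $\sigma\in\Sigma$ with $\|\sigma\|\le T$ are $\varepsilon$-good. By Markov's inequality, the pairs that do not pass have measure at most $\gamma\varepsilon^\alpha$, for every $T$. By the Borel–Cantelli lemma, almost every pair

(P1) passes at $(2^\nu,\nu^{-2/\alpha})$ for all large integers $\nu$.

For fixed $\varepsilon$, Fatou's lemma shows that the pairs that pass at $(2^\nu,\varepsilon)$ for only finitely many $\nu$ have measure at most $\gamma\varepsilon^\alpha$. Taking $\varepsilon=2^{-\mu}$ and applying Borel–Cantelli again, we see that almost every pair

(P2) passes at $(2^\nu,2^{-\mu})$ for infinitely many $\nu$, for every large integer $\mu$.

Countably many products $\Omega\times\Omega'$ cover the region where $L$ is invertible. Thus for almost every $(\theta,b)$, properties (P1) and (P2) hold for all ordered bases at once. Fix such a pair, with $\theta$ generic. From now on the constants may depend on it.

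*Step 2: Good weights give extreme points.*

Suppose that $K$ has interior points. By Theorem 3, there is a face flag $F$ with $\dim\Sigma(F)=\delta=\delta(K)$. Let $\ell_1,\dots,\ell_n$ and $p$ be given by Lemma 1, and choose $u_k\in K\cap F_k$ with $u_k\notin F_{k-1}$.

Let $\sigma$ be $\varepsilon$-good. The volume of $Q=Q(2^{\sigma_1},\dots,2^{\sigma_n})$ does not depend on $\sigma$. By (G1) and Minkowski's second theorem, the last successive minimum of $\mathbb Z^n$ with respect to $Q$ is at most $\gamma\varepsilon^{1-n}$. Hence every translate of $\gamma\varepsilon^{1-n}Q$ contains an integer point. By (2), after enlarging $\gamma$, so does

$$\Big\{p+\sum_kt_ku_k\ \Big|\ 0\le t_k\le\gamma\varepsilon^{1-n}2^{\sigma_k}\Big\}\subseteq p+K .$$

This point lies in $S$. It follows that, for small $\varepsilon$, the infimum of $\sum_k2^{-\sigma_k}s_k(x)$ over $S$ is at most $\varepsilon^{-n}$.

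The sublevel sets of this function in $S$ are finite, so the infimum is attained at an extreme point $v$ of conv $S$. By (G2),

$$\varepsilon^{n^2}<2^{-\sigma_k}s_k(v)\le\varepsilon^{-n}\quad(k=1,\dots,n).$$

Thus $v$ determines $\sigma$ to within $O(\log(1/\varepsilon))$ in each coordinate. So each $v$ arises from $O((\log(1/\varepsilon))^\delta)$ integer points of $\Sigma(F)$. Also, $\|v\|\le\gamma\varepsilon^{-n}2^T$ when $\|\sigma\|\le T$.

The rational cone $\Sigma(F)$ has at least $T^\delta/\gamma$ integer points of norm at most $T$. Passing at $(T,\varepsilon)$, with $\varepsilon$ small, therefore implies

$$N_b(\gamma\varepsilon^{-n}2^T)\ge\frac1\gamma\left(\frac{T}{\log(1/\varepsilon)}\right)^{\delta}.$$

Now (P2) gives the first inequality of (7). Property (P1) and the monotonicity of $N_b$ give the second. This proves (a).

*Step 3: The worst right-hand side.*

Choose an ordered basis with $c(F)=n-\delta(A)$. Its flag is a face flag of the simplicial cone $\{y\mid Ly\ge0\}$. By (a), for almost every $\theta$ there is a $\beta$ for which the system $Lx\ge\beta$ satisfies (7) with exponent $\delta(A)$.

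Given $R$, complete $\beta$ to a vector $b$ whose other entries are so negative that their inequalities hold whenever $\|x\|\le R$. Each extreme point of norm at most $R$ for the subsystem then lies in $S$, and is therefore an extreme point of conv $S$. This proves (b). ∎

Theorems 1 and 4 together give the exponent.

**Corollary 1:** For almost every $\theta$,

$$\lim_{R\to\infty}\frac{\log\max_bN_b(R)}{\log\log R}=\delta(A).$$

For almost every $\theta$ at which $A$ is regular, and almost every $b$,

$$\lim_{R\to\infty}\frac{\log N_b(R)}{\log\log R}=\delta(K).$$

For these data, neither bound of Theorem 1 can be improved from $O$ to $o$.

**Example 3:** Let $M$ be a rational $r\times n$ matrix of rank $r$, let $a=\theta M$, and let

$$S=\{x\mid ax\le\beta,\ x\ge0,\ x\text{ integer}\}.$$

By Theorems 1 and 2, the count is $O((\log R)^{r-1})$ for every $\theta$ and $\beta$. If $a$ has entries of both signs, then $K$ has interior points and $a$ defines a facet. Also, replacing each $x_i\ge0$ by $x_i\ge b_i$ with $-1<b_i\le0$ does not change $S$. Theorems 2 and 4 therefore give (7), with $\delta=r-1$, for almost every such $\theta$ and almost every $\beta$.

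Thus, in almost all such cases, relaxing the equation $ax=\beta$ to an inequality turns a finite set of extreme points into one with $(\log R)^{r-1+o(1)}$ points of norm at most $R$. Here $r$ is the number of rational equations into which [10] splits the row.

Three limitations remain. The words "almost every" cannot be dropped from Theorem 4, since in the plane the extreme points are governed by the convergents of the irrational slope, and these can be arbitrarily sparse. The iterated logarithm in (7) comes from the Borel–Cantelli argument, and I have not shown that it can be removed. Finally, when $K$ has interior points but $A$ is not regular, the results above only place the growth for almost every fixed $b$ between the exponents $\delta(K)$ and $\delta(A)$.
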